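# ON A SHORT PROOF OF LEPP'S WELL-POSEDNESS THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepp's theorem gives the convergence of optimal values, and the optimality of weak limit points of solutions, for convex extremum problems in a reflexive Banach space. Its main assumptions are epi- and pointwise convergence of continuous cost functionals, Mosco convergence of constraint sets that eventually contain a solution of the limit problem, and uniform boundedness or coercivity. Both conclusions are obtained here by passing to the limit in a single inequality. With one additional lemma, the same proof works when the constraint sets do not contain that solution.

**Key words:** extremum problems, well-posedness, Mosco convergence, reflexive spaces.

## 1. INTRODUCTION

In a real reflexive Banach space $X$, take functionals $f, f_n : X \to R^1$ and sets $K, K_n \subset X$, $n \in N = \{1,2,\dots\}$. We compare the problem

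$$\min_x \{f(x) \mid x \in K\} = f^* \tag{1}$$

with its approximations

$$\min_x \{f_n(x) \mid x \in K_n\} = f_n^*. \tag{2}$$

The main result of Lepp ([1], Theorem 1) gives conditions under which, without regularization, $f_n^* \to f^*$ and weak limit points of solutions of (2) solve (1). It rests on the convergence introduced by Mosco [2] and is closely related to the fundamental theorem of $\Gamma$-convergence [3–6]. The usual proof estimates $\limsup f_n^*$ and $\liminf f_n^*$ separately, joins the two estimates along a subsequence, and then returns to the whole sequence. A recent instance is [7], Theorem 1.

In this paper these steps are replaced by one observation: under Lepp's assumptions, the inequality

$$f_n(x_n^*) \le f_n(x^*) - \varepsilon$$

between solutions $x_n^*$ of (2) and $x^*$ of (1) survives weak limits. The case $\varepsilon = 0$ gives the statement on solutions, and the case $\varepsilon > 0$ gives the statement on values.

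Section 2 proves the theorem at full strength. The only result used without proof is that *a bounded sequence in a reflexive Banach space has a weakly convergent subsequence.* Section 3, which is not needed for that proof, removes two of the assumptions.

## 2. CONVERGENCE OF VALUES AND SOLUTIONS FROM ONE INEQUALITY

We use the notions of [1]. Below, $N'$ denotes an infinite subset of $N$, and $\rightharpoonup$ denotes weak convergence.

**Definition 1.** *The sets $K_n$ converge to $K$ in the sense of Mosco if*

1) *$x \in K$ whenever $x_n \in K_n$ and $x_n \rightharpoonup x$, $n \in N'$;*

2) *each point of $K$ is the norm limit of some sequence $y_n \in K_n$, $n \in N$.*

**Definition 2.** *The functionals $f_n$ epiconverge to $f$ if*

1) *$f(x) \le \liminf_{n \in N'} f_n(x_n)$ whenever $x_n \rightharpoonup x$, $n \in N'$;*

2) *each $x \in X$ is the norm limit of some sequence $\{y_n\}$ with $\limsup f_n(y_n) \le f(x)$.*

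**Definition 3.** *The functionals $f_n$ are uniformly coercive if every sequence $\{x_n\}$ with $\limsup f_n(x_n) < \infty$ is bounded.*

**Theorem 1** (Lepp [1]). *Let $x^*$ and $x_n^*$ be solutions of (1) and (2). Suppose that*

1) *the constraint sets are uniformly bounded, or the cost functionals are uniformly coercive;*

2) *$K, K_n$ are nonempty, closed and convex, $f, f_n$ are continuous and convex, and $x^* \in K_n$ for $n \ge n_1$;*

3) *$f_n$ epiconverges and converges pointwise to $f$, $K_n$ converges to $K$ in the sense of Mosco, and $\limsup f_n(x_n^*) < \infty$.*

*Then $f_n^* \to f^*$, and the limit of every weakly convergent subsequence of $\{x_n^*\}$ solves (1).*

*Proof.* For $\varepsilon \ge 0$ put

$$N_\varepsilon = \{n \mid f_n(x_n^*) \le f_n(x^*) - \varepsilon\}.$$

If $x_n^* \rightharpoonup x$, $n \in N' \subset N_\varepsilon$, then parts 1) of Definitions 1 and 2, together with $f_n(x^*) \to f^*$, give

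$$x \in K, \qquad f(x) \le f^* - \varepsilon. \tag{3}$$

The set $N_0$ contains every $n \ge n_1$, because $x^* \in K_n$. So, by (3), every weak limit of a subsequence of $\{x_n^*\}$ solves (1).

For $\varepsilon > 0$ no point satisfies (3). Since $\{x_n^*\}$ is bounded by assumptions 1) and 3), and $X$ is reflexive, $N_\varepsilon$ must be finite. Thus $0 \le f_n(x^*) - f_n^* < \varepsilon$ for all large $n$, and $\lim f_n^* = \lim f_n(x^*) = f^*$. ∎

**Remark 1.** The proof uses neither convexity, continuity or closedness, nor parts 2) of Definitions 1 and 2. Pointwise convergence is needed only at $x^*$.

We now compare this argument with the earlier ones. In [1], a weakly convergent subsequence is extracted, two estimates of the optimal values are derived and joined, and the procedure is repeated on the remaining indices. Such repetition does not by itself give convergence of the whole sequence. To finish, one needs the principle that a numerical sequence tends to $a$ if each of its subsequences has a further subsequence tending to $a$.

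The shortest earlier route known to us is the standard proof of the fundamental theorem of $\Gamma$-convergence (cf. [5], Theorem 1.21, and [6], Theorems 2.23 and 2.24), applied to the functionals set equal to $+\infty$ outside their constraint sets. It too combines an upper and a lower estimate. It reaches the whole sequence in one of two ways. Either it invokes the principle just mentioned, or it first selects a subsequence realizing $\liminf f_n^*$, extracts again, and afterwards treats an arbitrary limit point.

The proof above has one passage to the limit, (3), which serves both conclusions, and one extraction, which shows that $N_\varepsilon$ is finite. No subsequence of a subsequence is taken, and convergence of the values is obtained directly for the whole sequence. The ingredients are classical. Comparison with $x^*$ is taken from [1], and (3) is the easy half of the description of epiconvergence by level sets (see [8]). Since the earlier proofs are already short, the gain consists in the steps removed and not in a new principle.

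The one remaining appeal to compactness cannot be avoided, because the theorem itself implies it. Other results tying Mosco convergence to reflexivity are given in [9].

**Proposition 1.** *If the statement of Theorem 1 holds in a real Banach space $X$, not assumed reflexive, then every bounded sequence in $X$ has a weakly convergent subsequence.*

*Proof.* Suppose that a bounded sequence $\{e_n\}$ has none. Then it is not weakly null, so after passing to a subsequence there is $\varphi \in X^*$ with $\varphi(e_n) \ge 1$ for all $n$. Put

$$f = f_n = -\varphi, \qquad K = \{0\}, \qquad K_n = \{t e_n \mid 0 \le t \le 1\}.$$

Let $t_n e_n \rightharpoonup x$, $n \in N'$, with $t_n \in [0,1]$. We may assume that $t_n \to t$. If $t > 0$, then $e_n \rightharpoonup x/t$ along a subsequence, which is excluded. Hence $t = 0$ and $x = 0$. As $0 \in K_n$, the sets converge in the sense of Mosco. The other assumptions of Theorem 1 plainly hold with $x^* = 0$ and $x_n^* = e_n$. But $f_n^* \le -1$ and $f^* = 0$, a contradiction. ∎

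## 3. WELL-POSEDNESS WHEN THE OPTIMAL SOLUTION IS NOT ADMISSIBLE FOR THE APPROXIMATIONS

As noted in [1], Section 3, the condition $x^* \in K_n$ is hard to secure for operator constraints, and continuous convergence of the cost functionals is assumed there instead. We do not treat the Mosco convergence of such constraint sets. We show only that in Theorem 1 the condition can be dropped without any replacement.

The tool is a known consequence of the uniform boundedness principle for convex functionals (see [10], and [11] for the relation between pointwise convergence and epiconvergence). We include its proof.

**Proposition 2.** *Let $f, f_n$ be continuous convex functionals on a Banach space, and let $f_n \to f$ pointwise. If $\|y_n - x\| \to 0$, then $\limsup f_n(y_n) \le f(x)$.*

*Proof.* The closed sets $\{u \mid f_n(u) \le m \text{ for all } n\}$, $m \in N$, cover the space. By Baire's theorem, one of them has an interior point $z$. Fix the corresponding $m$. For $0 < t < 1$ put $u_t = (x - tz)/(1-t)$, so that

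$$y_n = (1-t)\,u_t + t\left(z + \frac{y_n - x}{t}\right).$$

For fixed $t$ and large $n$, convexity gives $f_n(y_n) \le (1-t) f_n(u_t) + tm$. Hence

$$\limsup f_n(y_n) \le (1-t) f(u_t) + tm,$$

and the right-hand side tends to $f(x)$ as $t \to 0$. ∎

**Theorem 2.** *The conclusions of Theorem 1 remain true if the conditions $x^* \in K_n$ and $\limsup f_n(x_n^*) < \infty$ are omitted and its other assumptions are kept.*

*Proof.* By Definition 1, choose $y_n \in K_n$ with $\|y_n - x^*\| \to 0$. Proposition 2 and part 1) of Definition 2 give $f_n(y_n) \to f^*$. Moreover, $f_n(x_n^*) \le f_n(y_n)$ for all $n$, so $\limsup f_n(x_n^*) < \infty$. The proof of Theorem 1 used only two properties of the numbers $f_n(x^*)$: they tend to $f^*$, and they are eventually at least $f_n^*$. It therefore applies with $f_n(y_n)$ in their place. ∎
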